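# Structure-based Sybil Detection with Random Labels: The Logarithmic Price of Monotone Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most structure-based Sybil detectors spread a few labels through a social graph by a local rule, and their known guarantees lose a logarithmic factor per attack edge. We identify a cause of this loss and remove it, in the model where a random $\rho$-fraction of the nodes is labeled after the attack. The cause is *monotonicity*, which random walks, loopy belief propagation and SybilSCAR share: changing a label from Sybil to benign never makes any node look less benign.

First, for every constant $C$ and all small $\rho\ge 1/n$, we construct random bounded-degree networks with an expander of $\Theta(n)$ benign nodes, $\Theta(n)$ Sybils and only $O(n/\log(1/\rho))$ attack edges. On them, every monotone rule that runs for at most $C\ln n$ iterations is essentially no better than random guessing.

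Second, we design SybilEcho, a non-monotone local rule that stores a constant number of reals per node. It tolerates arbitrary Sybil regions, arbitrarily placed attack edges, and independent label noise of any known rate below $1/2$. For a bounded-degree benign expander with $O(n)$ Sybils, $g$ attack edges and $n^{-1/7}\le\rho\le1/2$, it makes $O(g+\rho n)$ expected errors in $O(\log(1/\rho))$ iterations. Our general bound replaces expansion by a limit on the number of small Laplacian eigenvalues. A monotone variant matches our lower bound. Thus, in this setting and for $\rho\ge n^{-c}$, defeating all monotone local rules takes $\Theta(n/\log(1/\rho))$ attack edges, while defeating all local rules takes $\Theta(n)$.

## 1 Introduction

An attacker on a social network can create fake accounts, called Sybils, and link them to one another at almost no cost. Links to benign users, called attack edges, are harder to obtain. A structure-based defense is therefore judged by the number of errors that each attack edge causes.

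For a fast-mixing benign region with $n$ nodes, SybilLimit [2] and SybilRank [4] accept $O(\log n)$ Sybils per attack edge. Wang, Jia, Zhang and Gong [5] observed that methods based on Random Walks (RW) and on Loopy Belief Propagation (LBP) both iterate a *local rule*, so that improving a detector amounts to improving its rule. Their own rule, SybilSCAR, performs well in experiments. Its guarantee, however, keeps the logarithm, and it covers only a simplified variant with random attack edges and correct benign labels. They left open the analysis of the accuracy and noise tolerance of different local rules.

Their framework raises a basic question. *How good can a local rule be, and is the logarithm a limit of local rules or only of the rules tried so far?*

**Our work:** We answer this question for training sets sampled at random, as in the experiments of [5]. Each node is labeled with probability $\rho$ after the attacker has fixed the network.

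First, we isolate a property shared by the RW, LBP and SybilSCAR rules. They are *monotone*: changing a label from Sybil to benign never lowers any benignness score. This looks like a harmless expression of homophily. We prove that it limits accuracy, whatever nonlinearity, edge weights, randomness or memory the rule uses.

Second, we design a rule, SybilEcho, that passes this limit. It begins by propagating pure noise with a slightly unstable rule, and it lowers the edge weights wherever the noise grows. It then propagates the labels with a filter that includes a few steps of negative sign.

Third, we show that omitting the negative steps gives a monotone rule that matches our lower bound.

Our contributions are as follows:

- **A barrier for monotone rules (Theorem 1).** With $O(n/\log(1/\rho))$ attack edges on a suitable expander, an attacker reduces every monotone rule with at most $C\ln n$ iterations to nearly random guessing. The expansion constant depends on $C$. For $\rho=n^{-c}$, this is $\Omega(\log n)$ errors per attack edge.
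- **A rule without the logarithm (Theorem 2).** SybilEcho misclassifies nodes of expected total degree $O(g/\lambda+\delta\operatorname{vol}(B))$, where $\operatorname{vol}(B)$ is the total benign degree and $\delta$ is an accuracy parameter. The noise rate must be known. The benign region must have few eigenvalues below $\lambda$, where "few" depends on $\delta$ and on the label model.
- **Tightness (Theorem 3 and Corollary 1).** For sparse labels, no detector improves the term $g/\lambda$. On bounded-degree expanders with $O(n)$ Sybils and $\rho\ge n^{-c}$, monotonicity reduces the tolerable number of attack edges by a factor $\Theta(\log(1/\rho))$.

## 2 Related Work

### 2.1 Structure-based Methods

**RW-based methods:** SybilGuard [1] and SybilLimit [2] accept $O(\sqrt n\log n)$ and $O(\log n)$ Sybils per attack edge. Gatekeeper [3] achieves $O(\log g)$ on random expanders. These guarantees need $g=O(n/\log n)$ or less. The three protocols are decentralized and start from one trusted node, so their setting is harder than ours in those respects. SybilRank [4] is centralized and obtains $O(\log n)$ for random attack edges.

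**LBP-based methods:** SybilBelief [6] uses both kinds of labels and tolerates noise in experiments. SybilSCAR [5] linearizes a related rule. SybilBlind [7] runs SybilSCAR from randomly guessed labels and selects among the outcomes. We also propagate random inputs, but only to learn edge weights. Furutani et al. [8] compare RW and LBP rules as low-pass filters. We know of no earlier lower bound for the class of all monotone rules.

### 2.2 Other Methods

Semidefinite programming finds planted sparse cuts under expansion assumptions [9]. Bressan et al. [10] combine it with adaptive label queries to recover corrupted nodes. They allow a stronger attacker, and their budget condition loses a factor $\sqrt{\log n}$. These algorithms are global. The PageRank-based clustering algorithm of [11] needs the boundary conductance to be below the inverse mixing time.

The work closest to our algorithm is that of Kapralov and Kochetkova [12], which builds on the polynomial filtering of [13]. They consider a $\phi$-expander with boundary conductance $\epsilon$ inside an arbitrary regular graph. They answer same-cluster queries in sublinear time, outside an exceptional fraction $(\epsilon/\phi^2)^{\Omega(1)}$ with a small exponent. The plan of damping nodes with large collision probability and applying a binomial-type filter appears in their work. Our setting differs, since we use labels and process the whole graph. What is new here is the one-pass damping rule with constant state, and an error bound linear in $g$ that needs no global expansion. Zhang [14] earlier learned a diagonal regularizer against localized eigenvectors, with empirical support.

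We also borrow three classical ideas. Our filter is the maximally flat filter of Herrmann and Daubechies [15], [16]. Our comparison of time-varying and averaged damping is a discrete relative of an inequality for periodic parabolic operators [17]. Our lower bound uses hierarchical sparsity in the spirit of Gács [18].

## 3 Problem Definition

### 3.1 Structure-based Sybil Detection

Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes. Its nodes are divided into benign nodes $B$ and Sybils $S$, joined by $g$ attack edges. We write $d_u$ for the degree of $u$ and $\operatorname{vol}(X)=\sum_{u\in X}d_u$.

Each node is *inspected* independently with probability $\rho$. An inspected node receives its true label with probability $1-\eta$ and the opposite label with probability $\eta<1/2$, independently of everything else.

A detector sees $G$ and the labels and gives each node a score. Higher scores mean more benign. Its *AUC* is the probability that a uniform benign node scores higher than a uniform Sybil, with ties counted as one half.

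### 3.2 Design Goals

Following [5], we want a rule that uses both kinds of labels, tolerates label noise, stores no messages on edges, and has a security guarantee. In place of convergence to a fixed point, we ask for a number of iterations that is fixed in advance.

### 3.3 Threat Model

The attacker chooses the Sybil region and all attack edges, knowing the benign region and the detector. The labels and the detector's random bits are drawn afterwards. The service provider runs the detector, so Sybils cannot tamper with the computation.

**Definition 1.** Let $m\ge 1$ and $0<\lambda\le1$. The benign region is *$(m,\lambda)$-connected* if the normalized Laplacian of $G[B]$, with isolated nodes left out, has at most $m$ eigenvalues smaller than $\lambda$.

The case $m=1$ is the usual expander assumption. A union of $m$ expanding communities is also allowed, even with no edges between them. This matters because real social graphs often mix slowly [19].

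## 4 Monotone Local Rules

**Definition 2.** Give the nodes independent, identically distributed random seeds. A *local rule of horizon $t$* computes the score of $u$ as a function of the isomorphism class of the radius-$t$ ball around $u$, with its degrees, labels and seeds. The function may depend on parameters such as $n$, $\rho$ and $\eta$. The rule is *monotone* if changing the label of an inspected node from Sybil to benign never lowers any score.

Any $t$ iterations of neighbor-to-neighbor updates form a rule of horizon $t$. The following rules are monotone, once scores are oriented toward benignness.

- **RW rules**, with or without restart, are linear with nonnegative coefficients. Normalizing by the number of labeled nodes does not affect the ranking.
- **LBP** with homophily strength $w>1/2$ is monotone. In half-log-odds form it composes sums with the increasing map $x\mapsto\operatorname{artanh}((2w-1)\tanh x)$.
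- **SybilSCAR-C and SybilSCAR-D** with nonnegative residual weights are again linear with nonnegative coefficients.

These rules stay monotone if we clip the scores, normalize by degree, or learn homophilous edge weights from the local graph structure. They also stay monotone if we balance the training set by discarding benign labels at a fixed rate.

## 5 Design of SybilEcho

Let $P$ be the lazy random walk matrix, so that
$$(Py)_u=\frac1{d_u}\sum_{v\sim u}\frac{y_u+y_v}{2}.$$

### 5.1 Our New Local Rule

**Priors:** We set
$$q_u=\frac{1}{\rho(1-2\eta)}\times\begin{cases}1-\eta&\text{if $u$ is labeled benign,}\\-\eta&\text{if $u$ is labeled Sybil,}\\0&\text{otherwise.}\end{cases}$$
Our analysis uses only that the $q_u$ are independent and that, for a known number $\kappa$,
$$\mathbb E q=\mathbf 1_B,\qquad \sum_{u\in V}d_u^2\operatorname{Var}(q_u)\le\kappa\operatorname{vol}(B).\tag{1}$$
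The second moment of $q_u$ is at most $1/(\rho(1-2\eta)^2)$ on $B$, and at most $\eta$ times that on $S$. So if the maximum degree is $\Delta$, then (1) holds for any
$$\kappa\ \ge\ \frac{\Delta}{\rho(1-2\eta)^2}\Big(1+\eta\,\frac{\operatorname{vol}(S)}{\operatorname{vol}(B)}\Big).\tag{2}$$

Averaging out the noise in $q$ takes about $\log\kappa$ diffusion steps, and each step leaks score across the attack edges. A signed filter can cancel the leak. But the attacker can build small, poorly connected pockets in which noise does not average out, and a signed filter may spread that noise widely. We therefore damp such pockets first.

**Parameters:** Choose $\delta,\theta\in(0,1]$ and put
$$\Lambda=\max\{3,\kappa/\delta^2\},\qquad L=\ln\Lambda,\qquad\gamma=\lambda/8,$$
$$T=\Big\lceil\frac{(1+\theta)L}{2\ln(1+\gamma)}\Big\rceil,\qquad J=\Big\lceil\frac{\theta L}{2\ln(1+\gamma)}\Big\rceil .$$

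**Learning weights from noise:** A *probe* starts from $y^0_u=\sqrt{\delta/d_u}\,\xi_u$. The $\xi_u$ are independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. For $t=1,\dots,T$ the probe applies the local rule
$$x^t=Py^{t-1},\qquad y^t_u=f(x^t_u),\qquad f(x)=(1+\gamma)x-\gamma x^3.\tag{3}$$
The map $f$ is odd and increasing on $[-1,1]$, and it maps this interval onto itself. Where the graph is well connected, averaging outweighs the gain $1+\gamma$. In a small pocket the noise grows until it saturates.

We run two independent probes, marking the second with a tilde, and set
$$e_u=\sum_{t=1}^T\big((x_u^t)^2+(\tilde x_u^t)^2\big),\qquad w_u=e^{-2\gamma e_u/J},\qquad W(u,v)=w_uP(u,v)w_v.\tag{4}$$

**Propagating labels:** For an integer $s\ge0$, the score vector is $p=h(W)q$, where
$$h(x)=x^{2T}\sum_{j=0}^s\binom{2T+j-1}{j}(1-x)^j.\tag{5}$$
The sum is a truncated Taylor series of $x^{-2T}$ at $1$, so it undoes the diffusion on slowly varying vectors. For $s=0$ we have $p=W^{2T}q$. That rule is monotone, because $W$ is nonnegative and does not depend on the labels.

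### 5.2 SybilEcho Algorithm

> **Algorithm 1: SybilEcho**
>
> 1. Run two probes by (3), accumulate $e_u$, and compute $w_u$ by (4).
> 2. Set $p\leftarrow q$.
> 3. For $j=s,s-1,\dots,1$, set $p\leftarrow q+\frac{2T+j-1}{j}(p-Wp)$.
> 4. Repeat $p\leftarrow Wp$ a total of $2T$ times.
> 5. Declare $u$ benign if $p_u>1/2$, and Sybil otherwise.

Steps 2–4 evaluate (5) by Horner's scheme.

## 6 Theoretical Analysis

We first give the barrier for monotone rules, then the guarantee for SybilEcho, and finally its cost.

### 6.1 Limits of Monotone Rules

**Theorem 1.** *Fix $\mu\in(0,1]$, $\varepsilon\in(0,1)$ and $C\ge1$. There are $\lambda_0>0$, depending only on $C$, and positive constants $c_1,\rho_0,n_0$ with the following property. For all $n\ge n_0$ and $1/n\le\rho\le\rho_0$, there is a distribution on networks such that:*

1. *Every network has maximum degree $4$, between $n$ and $2n$ benign nodes, a $(1,\lambda_0)$-connected benign region, between $\mu n$ and $2\mu n$ Sybils, and*
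$$g\le c_1\,n/\ln(1/\rho).$$
2. *For every $\eta\in[0,1/2)$, every monotone local rule of horizon at most $C\ln n$ has expected AUC at most $1/2+\varepsilon$.*

*Proof.* See Appendix A. ∎

Thresholding a monotone rule gives another monotone rule. Hence, at any fixed threshold, the expected false acceptance and false rejection rates sum to at least $1-2\varepsilon$. This holds even with noiseless labels and with Sybils in a small minority. Wang et al. [5] asked for a guarantee for SybilSCAR-C. Within this horizon, no worst-case guarantee can give it $o(\log(1/\rho))$ errors per attack edge.

The attack uses a main group of Sybils and a small, more weakly attached group of decoys. Both groups link to the benign region, and they do not link to each other. A typical node has no label within distance about $\log(1/\rho)$. Beyond that distance, a main Sybil sees slightly *more* benign nodes than a benign node does, because it is farther from the decoys. The proof strengthens this comparison of averages to a coupling of entire labeled neighborhoods.

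### 6.2 Security Guarantee

**Theorem 2.** *Suppose that the benign region is $(m,\lambda)$-connected, the priors are independent and satisfy (1), and*
$$m\,\Lambda^{1+\theta}\le\operatorname{vol}(B).\tag{6}$$
*Let the Sybil region and the attack edges be otherwise arbitrary. For every integer $0\le s\le\theta L/3$, the set $\mathrm{Err}$ of nodes that SybilEcho misclassifies satisfies*
$$\mathbb E\operatorname{vol}(\mathrm{Err})\le\frac{1500\,L}{\theta(s+1)}\Big(\frac g\lambda+\delta\operatorname{vol}(B)\Big).$$
*In particular, for $s=\lfloor\theta L/3\rfloor$,*
$$\mathbb E\operatorname{vol}(\mathrm{Err})\le\frac{4500}{\theta^2}\Big(\frac g\lambda+\delta\operatorname{vol}(B)\Big).$$

*Proof.* See Appendix B. ∎

The bound counts accepted Sybils and rejected benign nodes together, weighted by degree. The size of the Sybil region enters only through $\kappa$, and by (2) it does not enter at all when $\eta=0$. If the noise rate is misspecified, so that $\mathbb Eq=\mathbf 1_B+b$, the proof gives twice the stated bound plus $8\sum_ud_ub_u^2$.

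For sparse labels, the term $g/\lambda$ is optimal even among non-local detectors.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $g,t\ge1$ and all $\rho\le1/(4t)$, there is a distribution on networks with at most $g$ attack edges and a $(1,c/t)$-connected benign region on which every detector has $\mathbb E\operatorname{vol}(\mathrm{Err})\ge gt/2$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix $\Delta$, $\lambda$ and a known $\eta<1/2$. Consider networks of maximum degree at most $\Delta$ with $n$ benign nodes, a $(1,\lambda)$-connected benign region and $O(n)$ Sybils, where $n$ is large.*

1. *For $n^{-1/7}\le\rho\le1/2$, SybilEcho makes $O(g+\rho n)$ expected errors in $O(\log(1/\rho))$ iterations. Its monotone variant makes $O((g+\rho n)\log(1/\rho))$ expected errors.*
2. *For fixed $\alpha\in(0,1]$ and $\rho\ge n^{\alpha-1}$, SybilEcho makes $O(g+n^{1-\alpha/4})$ expected errors in $O(\log n)$ iterations.*

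*If $\eta=0$, the number of Sybils may be arbitrary.*

*Proof.* By (2) we may take $\kappa=O(1/\rho)$. For part 1, take $\delta=\rho$ and $\theta=1$. Then $\Lambda^2=O(n^{6/7})$, so (6) holds. Apply Theorem 2 with $s=\lfloor L/3\rfloor$ and with $s=0$. For part 2, take $\delta=n^{-\alpha/4}$ and $\theta=\alpha/2$. Then $\Lambda^{1+\theta}=O(n^{1-\alpha^2/4})$, so (6) holds again. ∎

Now let $\rho\to0$ with $\rho\ge n^{-c}$, where $c>0$ is small enough that SybilEcho fits within the horizon of Theorem 1. On the networks of that theorem, its expected AUC tends to $1$, while that of every monotone rule stays at most $1/2+\varepsilon$.

More generally, fix $\Delta\ge4$ and a sufficiently small $\lambda$. The number of attack edges needed to force $\Omega(n)$ errors is $\Theta(n/\log(1/\rho))$ for monotone rules of this horizon, by Theorem 1 and Corollary 1. For unrestricted rules of this horizon it is $\Theta(n)$, by Corollary 1 and the construction for Theorem 3 with $t=1$.

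**Table 1.** Guarantees for fast-mixing benign regions. The first four rows count accepted Sybils in their own models, and $d(S)$ is the average Sybil degree. The last three rows count all errors in the setting of Corollary 1(1).

| Method | Bound | Main restriction |
|---|---|---|
| SybilLimit [2] | $O(g\log n)$ | $g=o(n/\log n)$ |
| Gatekeeper [3] | $O(g\log g)$ | random expander, $g=O(n/\log n)$ |
| SybilRank [4] | $O(g\log n)$ | random attack edges |
| Simplified SybilSCAR-D [5] | $O(g\log\lvert V\rvert/d(S))$ | random attack edges, correct labels |
| Every monotone rule | $\Omega(g\log(1/\rho))$ | at $g=\Theta(n/\log(1/\rho))$, horizon $C\ln n$ |
| SybilEcho with $s=0$ | $O((g+\rho n)\log(1/\rho))$ | random labels, known $\eta$ |
| SybilEcho | $O(g+\rho n)$ | random labels, known $\eta$ |

### 6.3 Complexity Analysis

SybilEcho uses $O(T)=O(\lambda^{-1}\log\Lambda)$ iterations. Each takes $O(|E|)$ real arithmetic operations and can be parallelized over the nodes. A node stores a constant number of reals. The edge weights factor as in (4), so nothing is stored on edges. For fixed $\lambda$, $\kappa$ and $\delta$, the running time is linear in the size of the network.

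## 7 Conclusion and Future Work

With randomly sampled labels and a logarithmic horizon, monotone local rules must lose a logarithmic factor per attack edge. A non-monotone rule with the same cost per iteration avoids that loss, up to an additive term. Our results are asymptotic. The constants are large, and we report no experiments.

Open directions include 1) removing the additive term in Theorem 2; 2) handling unknown or adversarial label noise; and 3) testing the noise probes and signed steps on real networks.

## Appendix A: Proof of Theorem 1

**Overview:** Nodes have three hidden types: $0$ for decoy Sybils, $1$ for benign nodes, and $2$ for main Sybils. We first study a Markov chain on the types. We then couple two copies of this chain on a tree. Finally we realize the tree as the local structure of a finite network.

**Notations:** We use the usual order $\le$ on $\{0,1,2\}$ and the smaller partial order
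$$x\sqsubseteq y\iff x=y\ \text{ or }\ x=0.$$
If $x\sqsubseteq y$ and $x$ is benign, then $y$ is benign.

Two distributions are *ordered* if they have a coupling that respects the order. In particular, $\pi\sqsubseteq\pi'$ exactly when $\pi(1)\le\pi'(1)$ and $\pi(2)\le\pi'(2)$. A kernel *preserves* an order if ordered states have ordered rows.

Put $\nu=\varepsilon\mu/2$. For $0\le b\le1/6$, let
$$Q_b=\begin{pmatrix}1-b&b&0\\ \nu b&1-(\nu+2\mu)b&2\mu b\\0&2b&1-2b\end{pmatrix}.$$
These kernels commute, depend affinely on $b$, and are reversible with respect to $(\nu,1,\mu)$.

### A.1 The Type Chain

**Lemma 1.**

*(a) $Q_b$ preserves both orders, and*
$$Q_b(x\wedge y,x'\wedge y')\,Q_b(x\vee y,x'\vee y')\ge Q_b(x,x')\,Q_b(y,y').\tag{7}$$

*(b) If $0<\beta\le1/6$ and $\beta r\ge\ln(16/\nu)$, then $x\le y$ implies $Q_\beta^r(x,\cdot)\sqsubseteq Q_\beta^r(y,\cdot)$.*

*Proof.* (a) The order $\le$ is preserved because $b\le1-\nu b$ and $2\mu b\le1-2b$. The order $\sqsubseteq$ is preserved because $Q_b(0,2)=0$ and $Q_b(0,1)$ is the smallest entry of its column. Since $Q_b$ is tridiagonal, the only nontrivial case of (7) is
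$$Q_b(i,i)\,Q_b(i+1,i+1)\ge Q_b(i,i+1)\,Q_b(i+1,i).$$
This holds because the diagonal entries are at least $1/2$.

(b) By (a), only the pair $(x,y)=(1,2)$ needs proof, and we already have $Q_\beta^r(1,2)\le Q_\beta^r(2,2)$. Put
$$u_t=Q_\beta^t(2,1)-Q_\beta^t(1,1),\qquad v_t=Q_\beta^t(1,1)-Q_\beta^t(0,1).$$
We must show that $u_r\ge0$. We have $(u_0,v_0)=(-1,1)$ and
$$\binom{u_{t+1}}{v_{t+1}}=(I-\beta A)\binom{u_t}{v_t},\qquad A=\begin{pmatrix}2+2\mu&-\nu\\-2\mu&1+\nu\end{pmatrix}.$$
The characteristic polynomial of $A$ equals $\nu$ at $1$ and $-2\mu$ at $2$. So its roots satisfy $1<\tau_1<2<\tau_2$ and $(\tau_1-1)(\tau_2-1)=\nu$. The trace gives $\tau_2\le5$. Also
$$\tau_2-\tau_1=\sqrt{(1+2\mu-\nu)^2+8\mu\nu}\ge1 .$$
Matching $u_0=-1$ and $u_1=-1+\beta(2+2\mu+\nu)$ gives
$$u_t=\frac{(\tau_1-1)(1-\beta\tau_1)^t-(\tau_2-1)(1-\beta\tau_2)^t}{\tau_2-\tau_1}.$$
At $t=r$, the second term of the numerator divided by the first is at most
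$$\frac{(\tau_2-1)^2}{\nu}\,e^{-\beta r}\le\frac{16}{\nu}\,e^{-\beta r}\le1 .\qquad∎$$

### A.2 A Coupling on the Tree

Types will change only across the edges of a hidden matching. This will keep the benign region an expander.

Let $a=10^{-6}$ and $a'=3a/(4-a)$. On the infinite rooted $4$-regular tree, generate a matching $M$ from the top down. The root is matched with probability $a$ to a uniform child. Any other node that is not matched to its parent is matched with probability $a'$ to a uniform child.

Adding an edge between two unmatched nodes multiplies the probability of a configuration, on any deep enough truncation, by $(a'/3)/(1-a')^2$. At the root the factor is $(a/4)/((1-a)(1-a'))$. Both factors equal $z=a(4-a)/(16(1-a)^2)$. With $\zeta=z/(1+z)<10^{-6}$, we obtain the following property.

> **(M)** Given the status of all other edges, an edge is in $M$ with probability $\zeta$ if no adjacent edge is in $M$, and with probability $0$ otherwise.

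Given $M$ and the type of the root, types pass from parent to child through $Q_{\beta/\zeta}$ on edges of $M$. They are copied along all other edges. Independently, each node of depth at most $t_0$ is *marked* with probability $\rho'$.

**Lemma 2.** *Suppose that $r$ is an integer with $1\le r\le\frac1{32}\ln(1/\rho')$, that $\beta r\ge\ln(16/\nu)$, and that $\beta\le\zeta/6$. For every $t_0$, the type field $X$ with root type $1$ and the type field $Y$ with root type $2$ can be coupled, with a common marked set, so that*
$$\Pr[X_v\sqsubseteq Y_v\text{ at every marked node }v]\ge1-2\rho'^{3/4}.$$

*Proof.*

**Blocks.** Let $\ell=6r+1$. An *anchor* is a node whose depth is a multiple of $\ell$. Its *block* consists of its descendants at distances $0,\dots,\ell-1$. Its *exits* are its descendants at distance $\ell$. Both sets have size at most $D=4\cdot729^r$, and $D\le e^{8r}\le\rho'^{-1/4}$. We assign each edge to the block of its upper endpoint.

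On the path from an anchor to an exit, the edges in positions $2,4,\dots,6r$ are *candidates*. A candidate is *free* if no adjacent edge is in $M$. All these adjacent edges belong to the same block, and none is a candidate of that path. The path is *obstructed* if it has fewer than $r$ free candidates.

Anchors of depth greater than $t_0$ are *good*. Working upwards, we call an anchor *bad* if one of the following holds, and good otherwise:

1. its block contains a marked node;
2. at least two of its exits are bad;
3. exactly one exit is bad, and the path to it is obstructed.

**The root is rarely bad.** The status of an anchor depends only on the marks and matching edges in its subtree. We claim that an anchor is bad with probability at most $\omega=2\rho'D$, even conditionally on all marks and edges outside its subtree. We use upward induction.

Case 1 has probability at most $\rho'D=\omega/2$.

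Distinct exits have disjoint subtrees. So case 2 has probability at most $D^2\omega^2/2=\rho'D^3\omega\le\omega/4$.

On an obstructed path, more than $2r$ candidates are not free. Each edge is adjacent to at most two candidates. So $M$ contains at least $r$ of the at most $18r$ edges adjacent to candidates. By (M), this has probability at most
$$\binom{18r}{r}\zeta^r\le(18e\zeta)^r\le(5\cdot10^{-5})^r.$$
Obstruction is determined outside the subtree of the exit. Hence case 3 has probability at most $D(5\cdot10^{-5})^r\omega\le\omega/4$.

This proves the claim, and $\omega\le2\rho'^{3/4}$.

**Revealing most of the matching.** For every good anchor with exactly one bad exit, take the free candidates on the path to that exit. Let $U$ be the finite set of all these edges. They are pairwise non-adjacent. Reveal the marks, the set $U$, and the status of every edge outside $U$.

Changing $M$ on $U$ changes the status of no anchor. Indeed, by upward induction each anchor keeps the same bad exits. The test in case 3 then reads the same edges as before, and none of them is in $U$. Thus $U$ itself is unchanged.

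For each fixed $U_0$, the event $\{U=U_0\}$ therefore depends only on the marks and on the edges outside $U_0$. By (M), conditionally on what we revealed, the edges of $U$ are in $M$ independently with probability $\zeta$.

Conditionally, then, the types form a Markov chain indexed by the tree. The kernel is $(1-\zeta)I+\zeta Q_{\beta/\zeta}=Q_\beta$ on $U$. It is $Q_0$ or $Q_{\beta/\zeta}$ on each other edge. We use the same revealed data for $X$ and $Y$.

**The coupling.** Suppose that the root is good. We proceed downwards and maintain
$$X_v\le Y_v\ \text{ at good anchors},\qquad X_v\sqsubseteq Y_v\ \text{ at bad anchors}.$$
This holds at the root because $1\le2$.

At a bad anchor, Lemma 1(a) lets us preserve $\sqsubseteq$ throughout the subtree. At a good anchor with no bad exit, it lets us preserve $\le$ down to all exits.

Now let $v$ be a good anchor with one bad exit $v'$. The path from $v$ to $v'$ has at least $r$ edges in $U$. The kernels commute, so their product along the path is $Q_\beta^r$ followed by kernels that preserve $\sqsubseteq$. By Lemma 1(b), we can sample the endpoint types so that $X_{v'}\sqsubseteq Y_{v'}$. In particular, $X_{v'}\le Y_{v'}$.

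Let $\pi$ and $\pi'$ be the laws of the two type sequences on the path, each conditioned on its own endpoints. Both pairs of endpoints are ordered by $\le$. Multiplying (7) along the path gives
$$\pi(\mathbf x\wedge\mathbf y)\,\pi'(\mathbf x\vee\mathbf y)\ge\pi(\mathbf x)\,\pi'(\mathbf y)\quad\text{for all }\mathbf x,\mathbf y .$$
Holley's inequality [20] states that two distributions on a finite distributive lattice that satisfy this condition have an ordered coupling. Strict positivity is not needed, by the four functions theorem [21]. We can thus fill in the path with $X\le Y$. We extend to the rest of the block and to the other exits, which are good, by preserving $\le$.

Every marked node lies in the block of a bad anchor, where $X\sqsubseteq Y$. If the root is bad, we use any coupling. ∎

### A.3 The Finite Network

**Parameters.** Let
$$k=\lceil2C\rceil,\qquad \rho'=1-(1-\rho)^{4k+1},\qquad r=\Big\lfloor\frac{\ln(1/\rho')}{32}\Big\rfloor,\qquad\beta=\frac{\ln(16/\nu)}{r}.$$
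For small $\rho_0$, Lemma 2 applies and $2\rho'^{3/4}\le\varepsilon/4$. Also $\beta=\Theta(1/\ln(1/\rho))$, and $\beta\ge1/\ln n$ because $\rho'\ge1/n$.

**Base multigraph.** Let $N=\lceil n/(4k+1)\rceil$. Take $N_0=\lceil\nu N\rceil$, $N_1=N$ and $N_2=\lceil\mu N\rceil$ nodes of the three types. By reversibility, we can choose even integers
$$m_{xy}=m_{yx}=aN_xQ_{\beta/\zeta}(x,y)+O(1),\qquad m_{02}=0.$$
Every node has four half-edges. For each $x$ and $y$, give $m_{xy}$ nodes of type $x$ one *special* half-edge of class $(x,y)$, using disjoint sets of nodes. All other half-edges are *ordinary*. Pair the ordinary half-edges uniformly within each type. Pair class $(x,y)$ uniformly with class $(y,x)$.

**Subdivision.** Replace every edge by a path with $2k$ interior nodes, and assign the first $k$ of them to one end and the last $k$ to the other. A base node and its $4k$ assigned nodes form a *cell*, all of whose nodes have the type of the base node.

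The resulting graph is simple and has maximum degree $4$. For large $n$, the numbers of benign nodes and Sybils are as claimed. The number of attack edges is $m_{10}+m_{12}=\Theta(n/\ln(1/\rho))$.

**Expansion.** The ordinary edges on type $1$ form a configuration model with degrees $3$ and $4$. By [22, Lemma 5.3], a configuration model on $N$ nodes with degrees between $3$ and $N^{0.02}$ has edge expansion at least an absolute constant $\alpha_0>0$, with probability $1-o(1)$. We condition on this event, which changes every expected AUC by $o(1)$.

Consider a set of at most half of the benign nodes, with $b$ boundary edges in $G[B]$. Cells are connected, so it meets at most $b$ cells partially. Suppose it contains $j$ whole cells. At least $\alpha_0j$ benign edges leave their union. Each of these is a boundary edge or enters a partially met cell, so $\alpha_0j\le5b$.

The set therefore has at most $(4k+1)(1+5/\alpha_0)b$ nodes. Cheeger's inequality gives a spectral gap $\lambda_0>0$ that depends only on $k$. This proves part 1.

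**Local structure.** Pick a uniform benign node and a uniform main Sybil. Their positions within their cells have the same distribution. Their scores depend only on the cells within base distance $t_0=\lceil\frac14\ln n\rceil+1$.

Explore these two neighborhoods in the unconditioned base multigraph, ordering children at random. Up to rounding and depletion, the exploration has the following probabilities.

- A root has a special half-edge with probability $a$.
- A node reached by an ordinary edge keeps the type, and has a special half-edge with probability $3a/(4-a)=a'$.
- A node reached by a special edge has three further edges, all ordinary.
- A new special half-edge at type $x$ leads to type $y$ with probability $Q_{\beta/\zeta}(x,y)$.

These are the rules of the tree model. The exploration uses $O(3^{t_0})=O(n^{0.28})$ half-edges, and every nonempty class has $\Omega(n/\ln n)$ of them. Rounding, depletion and collisions thus cost $O(n^{0.56}\ln n/n)=o(1)$ in total variation. Up to this error, the two neighborhoods are independent copies of the tree model with root types $1$ and $2$.

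**Comparing scores.** Let $F_1$ and $F_2$ be the independent scores in these two tree models. Mark a cell if it contains an inspected node, which happens with probability $\rho'$.

Apply Lemma 2, using the same inspected nodes, seeds and root position in both copies. Where $X_v\sqsubseteq Y_v$, we can couple the labels so that a benign label under $X$ implies a benign label under $Y$, because $\eta\le1-\eta$. By monotonicity, $F_2$ is coupled with a copy $F_1'$ of $F_1$ so that $F_2\ge F_1'$ with probability at least $1-\varepsilon/4$. Taking this pair independent of $F_1$, we obtain
$$\Pr[F_1>F_2]+\tfrac12\Pr[F_1=F_2]\le\tfrac12+\tfrac\varepsilon4 .$$
Decoys form at most a fraction $\varepsilon/2+o(1)$ of the Sybils. The expected AUC is therefore at most $1/2+3\varepsilon/4+o(1)$, uniformly over the rule, $\rho$ and $\eta$. This proves part 2. ∎

## Appendix B: Proof of Theorem 2

**Overview:** Lemma 3 shows that the probes stay small on the benign region, so $W$ nearly preserves $\mathbf 1_B$. Lemma 4 shows that $W$ has small expected return probabilities at every node of every graph. Lemma 5 turns these two facts into bounds on bias and variance.

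**Notations:** We use the inner product $\langle x,y\rangle=\sum_ud_ux_uy_u$ and its norm. Both $P$ and $W$ are self-adjoint with spectrum in $[0,1]$. Put
$$Z=g/\lambda+\delta\operatorname{vol}(B),\qquad R=(1+\gamma)^T.$$
From $L\ge1$ and $\frac{15}{16}\gamma\le\ln(1+\gamma)\le\gamma\le\frac18$, we get
$$\max\{s,J\}\le T\le\frac{10L}\lambda,\qquad \frac TJ\le\frac{5}{2\theta},\qquad\Lambda^{1+\theta}\le R^2\le2\Lambda^{1+\theta},\tag{8}$$
$$(1+\gamma)^J\le\tfrac98\Lambda^{\theta/2},\qquad4^s\le\Lambda^{\theta/2}.\tag{9}$$

Define the *gates* $c_u^t=f'(x_u^t)/(1+\gamma)$. Since $1-3v\ge e^{-4v}$ for $0\le v\le1/8$,
$$e^{-4\gamma(x_u^t)^2}\le c_u^t\le1.\tag{10}$$
Let $A_0=I$ and $A_t=\operatorname{diag}(c^t)PA_{t-1}$. The chain rule gives
$$\frac{\partial y_u^t}{\partial y_v^0}=(1+\gamma)^tA_t(u,v),\qquad0\le A_t(u,v)\le P^t(u,v).\tag{11}$$
Define $\tilde c$ and $\tilde A$ in the same way for the second probe.

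### B.1 The Probes on the Benign Region

**Lemma 3.** *For $1\le t\le T$, we have $\mathbb E\sum_{u\in B}d_u(x_u^t)^2\le4Z$.*

*Proof.* Let $d_u^B$ be the degree of $u$ in $G[B]$. Let $\mathcal E(y)$ be the sum of $(y_u-y_v)^2$ over the edges of $G[B]$. By Definition 1, there are at most $m$ functions $\varphi_i$ with $\sum_{u\in B}d_u^B\varphi_i(u)^2=1$ such that
$$\mathcal E(y)\ge\lambda\Big(\sum_{u\in B}d_u^By_u^2-\sum_i\Phi_i(y)^2\Big),\qquad\Phi_i(y)=\sum_{u\in B}d_u^B\varphi_i(u)y_u.\tag{12}$$

We first bound $\mathbb E\,\Phi_i(y^t)^2$. Put $\chi_u=d_u^B|\varphi_i(u)|/d_u$ on $B$ and $\chi_u=0$ on $S$. Then $\|\chi\|\le1$. By (11) and reversibility,
$$\Big|\frac{\partial\,\Phi_i(y^t)}{\partial y_v^0}\Big|\le R\,d_v\,(P^t\chi)_v .$$
The variable $\Phi_i(y^t)$ has mean zero, since it is an odd function of the symmetric vector $y^0$. Also $\operatorname{Var}(y_v^0)\le\delta/d_v$. The Efron–Stein inequality gives
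$$\mathbb E\,\Phi_i(y^t)^2\le\delta R^2\|P^t\chi\|^2\le\delta R^2.$$
By (6) and (8), it follows that $\sum_i\mathbb E\,\Phi_i(y^t)^2\le2\delta\operatorname{vol}(B)$.

Next let $y\in[-1,1]^V$. By Jensen's inequality, $d_u(Py)_u^2\le\sum_{v\sim u}(y_u+y_v)^2/4$. Sum this over $u\in B$. Each attack edge contributes at most $1$. Each benign edge contributes $y_u^2+y_v^2-(y_u-y_v)^2/2$. Hence
$$\sum_{u\in B}d_u(Py)_u^2\le\sum_{u\in B}d_u^By_u^2-\tfrac12\mathcal E(y)+g.\tag{13}$$

Write $H_t$ for the expectation in the lemma. By (13), $H_1\le\delta|B|+g\le4Z$. Now combine (12), (13) and $|f(x)|\le(1+\gamma)|x|$:
$$H_{t+1}\le\Big(1-\frac\lambda2\Big)(1+\gamma)^2H_t+g+\lambda\delta\operatorname{vol}(B)\le\Big(1-\frac\lambda4\Big)H_t+\lambda Z .$$
Induction gives $H_t\le4Z$. ∎

### B.2 Return Probabilities after Damping

**Lemma 4.** *For every node $b$ of every graph,*
$$\mathbb E\,W^{2T}(b,b)\le\frac{10\,d_b}{\delta\,(1+\gamma)^{2T-J}}.$$

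*Proof.*

**The mean Jacobian is small.** Let $\psi(x)=4x/(1-x^2)$, the negative logarithmic derivative of the density of $\xi_v$. The variables $\psi(\xi_v)$ are independent, with mean $0$ and variance $10$. The density vanishes at $\pm1$, so integration by parts gives
$$\mathbb E\,\frac{\partial y_u^t}{\partial y_v^0}=\sqrt{d_v/\delta}\;\mathbb E\big[y_u^t\,\psi(\xi_v)\big].$$
Since $|y_u^t|\le1$, Bessel's inequality and (11) give, for $0\le t\le T$,
$$\sum_v\frac{(\mathbb EA_t(u,v))^2}{d_v}\le\frac{10}{\delta(1+\gamma)^{2t}}.\tag{14}$$

**From time-varying gates to fixed weights.** Summing over closed walks $b=u_0,u_1,\dots,u_{2T}=b$, we have
$$W^{2T}(b,b)=\sum_{(u_i)}\ \prod_{i=0}^{2T-1}P(u_i,u_{i+1})\prod_{i=0}^{2T-1}w_{u_i}^2 .$$
For such a walk and $1\le j\le J$, define
$$\Gamma_j=\prod_{i=0}^{T-j-1}c_{u_i}^{\,T-j-i}\ \prod_{t=1}^T\tilde c_{u_{T-j+t}}^{\,t}.$$
Fix a position $i$ of the walk. Each $\Gamma_j$ uses at most one gate at that position, and different values of $j$ use different pairs of probe and time. All gates lie in $(0,1]$. By (10) and (4),
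$$\prod_{j=1}^J\Gamma_j\ \ge\ \prod_{i=0}^{2T-1}\prod_{t=1}^Tc_{u_i}^t\tilde c_{u_i}^t\ \ge\ \prod_{i=0}^{2T-1}w_{u_i}^{2J}.$$
The inequality of arithmetic and geometric means gives $\prod_iw_{u_i}^2\le\frac1J\sum_j\Gamma_j$.

Fix $j$, and sum $\Gamma_j\prod_iP(u_i,u_{i+1})$ over the walks with $u_{T-j}=v$ and $u_{2T-j}=u$. The three segments of the walk contribute
$$A_{T-j}(b,v),\qquad\frac{d_u}{d_v}\tilde A_T(u,v),\qquad P^j(u,b),$$
where we reversed the middle segment. Since $d_uP^j(u,b)=d_bP^j(b,u)$, we obtain
$$W^{2T}(b,b)\le\frac{d_b}J\sum_{j=1}^J\sum_uP^j(b,u)\sum_v\frac{A_{T-j}(b,v)\,\tilde A_T(u,v)}{d_v}.$$
The two probes are independent, so the expectation of each product factors. By Cauchy–Schwarz and (14), the innermost sum has expectation at most $10/(\delta(1+\gamma)^{2T-j})$. Finally, $\sum_uP^j(b,u)=1$ and $j\le J$. ∎

### B.3 The Filter

**Lemma 5.** *For $x\in[0,1]$,*
$$0\le h(x)\le1,\qquad1-h(x)\le\frac{2T+s}{s+1}(1-x),\qquad h(x)\le2^sx^T.$$

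*Proof.* Consider independent trials with success probability $x$. Then $h(x)$ is the probability that the $2T$-th success occurs after at most $s$ failures. So $1-h(x)$ is the probability of at least $s+1$ failures among the first $2T+s$ trials. This gives the first bound, and Markov's inequality gives the second. For the third,
$$h(x)\le2^sx^{2T}\sum_{j\ge0}\binom{2T+j-1}j\Big(\frac{1-x}2\Big)^j=2^s\Big(\frac{2x}{1+x}\Big)^{2T}\le2^sx^T.\qquad∎$$

### B.4 Security Guarantee

The priors are independent of the probes and have mean $\mathbf 1_B$. Hence
$$\mathbb E\|p-\mathbf 1_B\|^2=\mathbb E\|(I-h(W))\mathbf 1_B\|^2+\mathbb E\|h(W)(q-\mathbb Eq)\|^2 .$$

**Bias.** Using $1-w_uw_v\le(1-w_u)+(1-w_v)$, reversibility, and $1-w_u\le2\gamma e_u/J$, we get
$$\langle\mathbf 1_B,(I-W)\mathbf 1_B\rangle=\frac g2+\sum_{u,v\in B}d_uP(u,v)(1-w_uw_v)\le\frac g2+\frac{4\gamma}J\sum_{u\in B}d_ue_u .$$
By Lemma 3, the expectation is at most $g/2+4\lambda TZ/J\le4.5\,\lambda TZ/J$. Since $(1-h)^2\le1-h$ on $[0,1]$, Lemma 5 and (8) give
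$$\mathbb E\|(I-h(W))\mathbf 1_B\|^2\le\frac{3T}{s+1}\cdot\frac{4.5\,\lambda TZ}J\le\frac{338\,LZ}{\theta(s+1)}.$$

**Variance.** By Lemma 5, $\|h(W)\mathbf 1_{\{v\}}\|^2\le4^sd_vW^{2T}(v,v)$. The priors are independent, so Lemma 4 and (1) give
$$\mathbb E\|h(W)(q-\mathbb Eq)\|^2\le4^s\sum_v\operatorname{Var}(q_v)\,d_v\,\mathbb EW^{2T}(v,v)\le\frac{10\cdot4^s\,\kappa\operatorname{vol}(B)}{\delta(1+\gamma)^{2T-J}} .$$
By (8), (9) and $\Lambda\ge\kappa/\delta^2$, this is at most $11.25\,\delta\operatorname{vol}(B)$. Since $L/(\theta(s+1))\ge3/4$, it is at most $15LZ/(\theta(s+1))$.

**Rounding.** Every misclassified node has $|p_u-\mathbf 1_B(u)|\ge1/2$. Therefore
$$\mathbb E\operatorname{vol}(\mathrm{Err})\le4\,\mathbb E\|p-\mathbf 1_B\|^2\le\frac{1500\,LZ}{\theta(s+1)} .$$
For $s=\lfloor\theta L/3\rfloor$ we have $s+1\ge\theta L/3$, which gives the second bound.

If instead $\mathbb Eq=\mathbf 1_B+b$, the bias vector gains the term $h(W)b$, whose norm is at most $\|b\|$. This proves the remark after the theorem. ∎

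## Appendix C: Proof of Theorem 3

Take a benign $3$-regular expander with $\Theta(g)$ nodes, at least $g$ in number, and call it the core. Attach $g$ stars with $t$ leaves each, joining the center of each star to a different core node. Declare each star benign or Sybil by an independent fair coin. There are at most $g$ attack edges.

We first check the spectral gap. Let $y$ be a function on $B$, shifted to have mean zero on the core, and let $\mathcal E(y)$ be as in Lemma 3. By expansion, the sum of $y_v^2$ over the core is $O(\mathcal E(y))$.

If $u$ lies in a benign star attached at $v$, then $y_u^2\le2y_v^2+4\mathcal E_v$. Here $\mathcal E_v$ is the part of $\mathcal E(y)$ on that star and its attaching edge. A star has volume $2t+1$, so
$$\sum_{u\in B}d_u^By_u^2=O(t\,\mathcal E(y)).$$
The benign region is thus $(1,c/t)$-connected for an absolute constant $c>0$.

The graph does not depend on the coins. A given star contains no inspected node with probability at least $1-(t+1)\rho\ge1/2$. In that case its coin is independent of everything the detector sees, so each of its nodes is misclassified with probability $1/2$. Hence
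$$\mathbb E\operatorname{vol}(\mathrm{Err})\ge\frac{g(2t+1)}4\ge\frac{gt}2 .\qquad∎$$
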